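# A Short Proof of the Convergence Rates for Soft-Shrinkage with the Discrepancy Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of $\psi^0\in\mathbb L^1(\mathbb R^d)\cap\mathbb L^2(\mathbb R^d)$ by soft-shrinkage of data $\psi^\delta$ with $\|\psi^\delta-\psi^0\|_2\le\delta$. Justen and Ramlau proved that the discrepancy principle gives convergence in $\mathbb L^1$, with rate $O(\delta^{2u/(1+u)})$ if also $\psi^0\in\mathbb L^{1-u}(\mathbb R^d)$ for some $0<u<1$. They proved the same for suitable a-priori thresholds. We derive both theorems, under the original assumptions, from one elementary inequality for two complex numbers. It shows that once the residual reaches $\delta$, the error is at most twice the error for exact data at the same threshold. No level sets, variational source conditions or bounds on the selected threshold are needed.

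## 1 Introduction

Measured data are often less regular than the signal behind them. The Fourier or wavelet coefficients of a signal may be absolutely integrable or summable, for instance, while those of the noise have only finite energy. If a later processing step needs the stronger property, the data first have to be brought back into the smaller space.

The model problem is to approximate $\psi^0\in\mathbb L^1\cap\mathbb L^2$ in the $\mathbb L^1$-norm from data with $\|\psi^\delta-\psi^0\|_2\le\delta$. The Tikhonov functional

$$F_\alpha(\psi)=\tfrac12\|\psi-\psi^\delta\|_2^2+\alpha\|\psi\|_1\tag{1}$$

is minimized by the soft-shrinkage $S_\alpha\psi^\delta$ of the data. The main theorem of Justen and Ramlau [1, Theorem 2.5] says that $S_\alpha\psi^\delta\to\psi^0$ in $\mathbb L^1$ if $\alpha$ is chosen by Morozov's discrepancy principle. The rate is $O(\delta^{2u/(1+u)})$ if $\psi^0\in\mathbb L^{1-u}$ with $0<u<1$. Their proof builds on the corresponding a-priori result [1, Theorem 2.3]. We obtain both from the estimate

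$$\|S_\alpha\psi^\delta-\psi^0\|_1\le 2\|S_\alpha\psi^0-\psi^0\|_1+\frac{\delta^2-\|S_\alpha\psi^\delta-\psi^\delta\|_2^2}{2\alpha},\qquad 0<\alpha<\infty,$$

which is the integral of a scalar inequality. For an a-priori rule we drop the residual. For the discrepancy principle we drop the whole fraction.

Two kinds of proof are available in the literature. The original one [1] compares level sets of $\psi^0$ and $\psi^\delta$ at the heights $\alpha/2$, $\alpha$ and $2\alpha$ by means of a lemma in six parts. It then shows that the selected threshold tends to zero, and that it does not do so too fast.

The shortest approach we know uses variational source conditions. It was developed for sequence spaces and combines the minimizing property of the regularized solution with the following steps.

1. The $\ell^1$-norm is split along an index set, as in Burger, Flemming and Hofmann [2, Lemma 5.1]. The same device is familiar from compressed sensing [3].
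2. Miller and Hohage [4, Lemmas 9, 12 and 13] take a level set of the solution as index set. They bound one part by a Bernstein inequality and the other by a tail estimate, and optimize the level. This gives a variational source condition with the exponent above.
3. That condition is converted into a rate, see Hofmann and Mathé [5] and Flemming and Gerth [6, Propositions 13 and 14]. The conversion is short for the discrepancy principle. A-priori rules require an additional bound on the residual.

This approach covers general forward operators, which ours does not. For soft-shrinkage, however, the residual is bounded by $\alpha$ at every point. Using this fact before integrating removes the splitting, the Bernstein inequality and the variational source condition, and leaves one estimate for both rules.

Several of our ingredients are known. Coordinatewise risk and error bounds in terms of the minimum of signal and threshold go back to Donoho and Johnstone [7] and Donoho [8], for Gaussian or uniformly bounded noise. The difference of squared noise level and squared residual is the usual outcome of comparing values of the Tikhonov functional, as in [6]. Splittings into a noise-free error and a noise term are classical for linear methods [9], and were given for Bregman distances in [10]. Our contribution is the inequality of Lemma 2.1, which we have not found in the literature, and the proof that results from it.

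Section 2 contains the complete proof of both theorems and relies on none of the cited results. Section 3 compares the error with that of the best possible method, and Section 4 transfers the theorems to shrinkage in a transformed domain.

## 2 Error estimates for soft-shrinkage

All functions are real- or complex-valued on $\mathbb R^d$. We write $\|\psi\|_p=(\int|\psi|^p)^{1/p}$, also for $p<1$. Throughout this section,

$$\psi^0\in\mathbb L^1\cap\mathbb L^2,\qquad \psi^\delta\in\mathbb L^2,\qquad \|\psi^\delta-\psi^0\|_2\le\delta,\qquad\delta>0 .$$

For $0\le\alpha\le\infty$, the soft-shrinkage of $z\in\mathbb C$ is

$$S_\alpha z=\begin{cases}z-\alpha z/|z|&\text{if }|z|>\alpha,\\ 0&\text{otherwise.}\end{cases}$$

It acts on functions pointwise, and $S_\infty=0$. The definition gives

$$|z-S_\alpha z|=\min\{|z|,\alpha\}\qquad\text{and, for }\alpha<\infty,\qquad \overline{(z-S_\alpha z)}\,S_\alpha z=\alpha|S_\alpha z|.\tag{2}$$

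We first prove the scalar inequality, and then apply it to the two parameter choice rules in turn.

**Lemma 2.1.** *For all $z,w\in\mathbb C$ and $0<\alpha<\infty$,*

$$|S_\alpha z-w|\le 2\min\{|w|,\alpha\}+\frac{|z-w|^2-|z-S_\alpha z|^2}{2\alpha}.\tag{3}$$

*Proof.* Put $s=S_\alpha z$, $r=z-s$ and $e=s-w$. Since $z-w=r+e$, the fraction in (3) equals

$$Q=\frac{\operatorname{Re}(\bar re)}{\alpha}+\frac{|e|^2}{2\alpha}.$$

By (2) we have $|r|\le\alpha$ and $\bar rs=\alpha|s|$. Hence

$$Q\ge|s|-|w|\ge|e|-2|w|\qquad\text{and}\qquad Q\ge-|e|+\frac{|e|^2}{2\alpha}\ge|e|-2\alpha,$$

where the last step is $(|e|-2\alpha)^2\ge0$. Together these give (3). $\square$

By (2), the error for exact data and the residual are

$$b(\alpha):=\|S_\alpha\psi^0-\psi^0\|_1=\int\min\{|\psi^0|,\alpha\},\qquad G(\alpha):=\|S_\alpha\psi^\delta-\psi^\delta\|_2=\big\|\min\{|\psi^\delta|,\alpha\}\big\|_2 .$$

Integrating (3) with $z=\psi^\delta(\omega)$ and $w=\psi^0(\omega)$ yields

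$$\|S_\alpha\psi^\delta-\psi^0\|_1\le 2b(\alpha)+\frac{\delta^2-G(\alpha)^2}{2\alpha}\qquad(0<\alpha<\infty).\tag{4}$$

Dominated convergence and the inequality $\min\{t,\alpha\}\le t^{1-u}\alpha^u$ show, respectively, that

$$\lim_{\alpha\to0}b(\alpha)=0\qquad\text{and}\qquad b(\alpha)\le\alpha^u\|\psi^0\|_{1-u}^{1-u}\quad(0<u<1).\tag{5}$$

### 2.1 A-priori choice of the threshold

Discarding the residual in (4) gives Theorem 2.3 of [1].

**Theorem 2.2.** *Let $\psi^0\in\mathbb L^1\cap\mathbb L^2$ and $\|\psi^\delta-\psi^0\|_2\le\delta$. If $\alpha=\alpha(\delta)>0$ satisfies $\alpha\to0$ and $\delta^2/\alpha\to0$ as $\delta\to0$, then $\|S_\alpha\psi^\delta-\psi^0\|_1\to0$. If also $\psi^0\in\mathbb L^{1-u}$ for some $0<u<1$, then the choice $\alpha=\delta^{2/(1+u)}$ gives*

$$\|S_\alpha\psi^\delta-\psi^0\|_1\le\Big(2\|\psi^0\|_{1-u}^{1-u}+\tfrac12\Big)\,\delta^{\frac{2u}{1+u}}.$$

*Proof.* By (4), the error is at most $2b(\alpha)+\delta^2/(2\alpha)$. Both claims follow from (5), since $\alpha^u=\delta^2/\alpha=\delta^{2u/(1+u)}$ for $\alpha=\delta^{2/(1+u)}$. $\square$

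### 2.2 A-posteriori choice by the discrepancy principle

Fix $\tau\ge1$ and let

$$\alpha(\delta,\psi^\delta):=\sup\{\alpha>0\mid G(\alpha)\le\tau\delta\}.\tag{6}$$

By dominated convergence, $G$ is continuous on $[0,\infty]$, and $G(0)=0$. So the parameter (6) lies in $(0,\infty]$ and satisfies $G(\alpha)\le\tau\delta$, with equality if it is finite.

We can now prove the main theorem, which is stated in [1, Theorem 2.5] for $\tau>1$.

**Theorem 2.3.** *Let $\psi^0\in\mathbb L^1\cap\mathbb L^2$ and $\|\psi^\delta-\psi^0\|_2\le\delta$, and let $\alpha$ be given by (6) with $\tau\ge1$. Then $\|S_\alpha\psi^\delta-\psi^0\|_1\to0$ as $\delta\to0$. If also $\psi^0\in\mathbb L^{1-u}$ for some $0<u<1$, then*

$$\|S_\alpha\psi^\delta-\psi^0\|_1\le2\Big(\|\psi^0\|_{1-u}^{1-u}+(1+\tau)^2\Big)\,\delta^{\frac{2u}{1+u}}.$$

*Proof.* Let $m=\min\{|\psi^0|,\alpha\}$. Then

$$\|S_\alpha\psi^\delta-\psi^0\|_1\le2\|m\|_1\qquad\text{and}\qquad\|m\|_2\le(1+\tau)\delta.\tag{7}$$

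For finite $\alpha$, the first inequality is (4) with $G(\alpha)=\tau\delta\ge\delta$. For $\alpha=\infty$ it is trivial, as $S_\alpha\psi^\delta=0$ and $m=|\psi^0|$. The second follows from $m\le\min\{|\psi^\delta|,\alpha\}+|\psi^\delta-\psi^0|$.

Let $\lambda>0$. Where $m\le\lambda$ we have $m\le\min\{|\psi^0|,\lambda\}$, and elsewhere $m\le m^2/\lambda$. Thus (7) gives

$$\|S_\alpha\psi^\delta-\psi^0\|_1\le2b(\lambda)+2(1+\tau)^2\,\frac{\delta^2}{\lambda}.\tag{8}$$

Now apply (5), with $\lambda=\delta$ for the convergence and with $\lambda=\delta^{2/(1+u)}$ for the rate. $\square$

**Remark 2.4.** *Up to a factor depending only on $\tau$, the right-hand side of (8) is the a-priori bound for the threshold $\lambda$, and $\lambda$ is arbitrary. This explains why the discrepancy principle needs no knowledge of $u$.*

**Remark 2.5.** *The bound $Q\ge|s|-|w|$ in Lemma 2.1 is the pointwise form of the fact that $S_\alpha\psi^\delta$ minimizes (1), and it is shared with the variational approach. The saving comes from the other bound, $Q\ge|e|-2\alpha$. It controls the error where $\psi^0$ is large without measuring the set on which this happens.*

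## 3 Optimality of the rate

The rate was shown to be of optimal order in [1, Section 3]. From (7) we also get an explicit comparison of constants. For $0<u<1$ and $\rho,\delta>0$, the worst-case error of a map $R:\mathbb L^2\to\mathbb L^1$ is

$$\Delta(R):=\sup\big\{\|R\psi^\delta-\psi^0\|_1\ \big|\ \psi^0\in\mathbb L^1\cap\mathbb L^2,\ \|\psi^0\|_{1-u}\le\rho,\ \|\psi^\delta-\psi^0\|_2\le\delta\big\}.$$

**Theorem 3.1.** *Let $0<u<1$, $\rho,\delta>0$ and $\theta=\frac{2u}{1+u}$. Every map $R:\mathbb L^2\to\mathbb L^1$ satisfies $\Delta(R)\ge\delta^\theta\rho^{1-\theta}$. Soft-shrinkage with the parameter (6) and $\tau\ge1$ satisfies*

$$\Delta(R)\le2(1+\tau)^\theta\,\delta^\theta\rho^{1-\theta}.$$

*Proof.* Apply Hölder's inequality to $m=m^\theta m^{1-\theta}$ with the exponents $(1+u)/u$ and $1+u$. Since $m\le|\psi^0|$, we get

$$\|m\|_1\le\|m\|_2^\theta\,\|m\|_{1-u}^{1-\theta}\le\|m\|_2^\theta\,\rho^{1-\theta},$$

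and the upper bound follows from (7).

For the lower bound we use the extremal function from [1, Theorem 3.2]. Take a set $V$ of measure $|V|=(\rho/\delta)^{2(1-\theta)}$ and put $\phi=\delta|V|^{-1/2}\chi_V$. Then $\|\phi\|_2=\delta$, $\|\phi\|_{1-u}=\rho$ and $\|\phi\|_1=\delta^\theta\rho^{1-\theta}$. The data $\psi^\delta=0$ are admissible for both $\phi$ and $-\phi$, so

$$2\|\phi\|_1\le\|R(0)-\phi\|_1+\|R(0)+\phi\|_1\le2\Delta(R).\qquad\square$$

For $\tau=1$, the discrepancy principle is therefore within a factor $4$ of the best method on these source sets, at every noise level.

## 4 Shrinkage under isometries

As in [1, Section 4], let $A:X\to\mathbb L^2$ be a linear isometry on a Banach space $X$, and assume that every $S_\alpha$ maps the range of $A$ into itself. Put $R_\alpha=A^{-1}S_\alpha A$ and $\|\varphi\|_{\mathcal Y^t}=\|A\varphi\|_t$.

**Corollary 4.1.** *Let $A$ be as above, and let $\varphi^0,\varphi^\delta\in X$ satisfy $\|\varphi^0\|_{\mathcal Y^1}<\infty$ and $\|\varphi^\delta-\varphi^0\|_X\le\delta$. Then Theorems 2.2 and 2.3 hold for the error $\|R_\alpha\varphi^\delta-\varphi^0\|_{\mathcal Y^1}$, with the source condition $\|\varphi^0\|_{\mathcal Y^{1-u}}<\infty$ and the residual $G(\alpha)=\|R_\alpha\varphi^\delta-\varphi^\delta\|_X$.*

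*Proof.* Set $\psi^0=A\varphi^0$ and $\psi^\delta=A\varphi^\delta$. Because $AR_\alpha=S_\alpha A$, the noise level, the residual, the error and the source condition coincide with those of Section 2. $\square$

This recovers Theorems 4.2 and 4.3 of [1]. It applies to the unitary Fourier transform. It also applies to an orthonormal wavelet basis, with $A$ mapping the coefficients $(c_n)$ to the step function $\sum_nc_n\chi_{[n-1,n)}$.

## 5 Conclusions

For $\psi^0\in\mathbb L^1\cap\mathbb L^2$ and noise bounded in $\mathbb L^2$, the convergence theory of soft-shrinkage in [1] follows from the scalar inequality (3). Apart from it, the proofs of Theorems 2.2 and 2.3 use only dominated convergence, the triangle inequality and elementary bounds for a minimum. The argument depends on the pointwise bound for the residual. We make no claim for general forward operators, where variational source conditions remain the appropriate tool.
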